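# On the largest number of short limit cycles in diluted neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks of $N$ binary neurons with independent Gaussian couplings, and ask how many limit cycles of a fixed length they can have when the graph is arbitrary but every neuron has at least $c$ neighbors. We prove that the logarithm of the mean number of such cycles is $O(N/\sqrt c)$ on every graph. For large $c$ and cycles of length four, this order is attained by graphs with hubs of degree $O(c^{5/4})$. The exponent $5/4$ is a threshold: if all degrees are below a small multiple of $c^{5/4}/\sqrt{\ln c}$, the bound drops to $O(N\ln c/c)$. The gain also occurs in typical samples. A hub network with $N=c^{5/4+o(1)}$ neurons has $\exp(Nc^{-1/2-o(1)})$ cycles of length four with probability tending to one.

## I. Introduction

A basic question about a nervous system is how much of its memory is decided by the wiring, before any synapse is tuned. Recurrent networks of binary neurons allow this question to be posed exactly. Their deterministic dynamics ends in a limit cycle, and, following Hopfield [1], these attractors are read as stored patterns. When the couplings are random, the number of attractors measures what the wiring alone provides.

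Fully connected networks with independent couplings were studied by Bastolla and Parisi [2]. Hwang et al. [3] expressed their mean number of cycles as a saddle point, and conjectured that it does not grow exponentially in $N$ for any fixed length. Folli et al. [4] observed that dilution increases the number of attractors. Hwang, Lanza, Parisi, Rocchi, Ruocco and Zamponi [5] then used belief propagation to estimate the complexity $\Sigma_4$, the logarithm of the number of 4-cycles per neuron. On random $c$-regular graphs they fitted $\Sigma_4\sim c^{-1.4}$. They compared three graph ensembles and suggested that the wiring of memory areas results from maximizing the number of cycles.

Other work also points to the role of topology. Rivkind et al. [6] found that hubs can suppress chaos by acting as a common drive. Marcus et al. [7] traced multiple fixed points of frozen Boolean networks to short loops outside the stable core [8]. Kumar et al. [9] obtained many long cycles by designing the couplings as well as the graph. To our knowledge, the best that a graph can do with random couplings has not been determined.

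Here we determine it, up to constants, for the mean number of 4-cycles in the fully asymmetric model of [5]. Among graphs of large minimum degree $c$, the optimal complexity is of order $c^{-1/2}$. Reaching it requires hubs of degree about $c^{5/4}$, and slightly smaller hubs give only $O(\ln c/c)$. Both upper bounds hold for every fixed length and also for typical samples. For networks of size $c^{5/4+o(1)}$, we show that typical samples attain the optimum up to logarithmic factors.

## II. Model

Let $\mathcal G$ be a simple graph on $N$ neurons, with neighborhoods $\partial i$ and degrees $d_i\ge1$. The spins $\sigma_i=\pm1$ are updated in parallel:

$$\sigma_i^{t+1}=\operatorname{sgn}\Big(\sum_{j\in\partial i}J_{ij}\sigma_j^t\Big).$$

The graph is chosen first. All couplings, including $J_{ij}$ and $J_{ji}$, are then drawn as independent standard Gaussians. Up to scale, this is the case $\epsilon=1$ of [5]. If $n_L$ is the number of cycles of length $L$, then $Z_L=\sum_{L'|L}L'n_{L'}$ counts the configurations whose period divides $L$.

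Let $\mathcal X=\{\pm1\}^{\mathbb Z/L\mathbb Z}$ be the set of periodic trajectories of one neuron, and let $z^+$ be the trajectory $z$ advanced by one step. For a probability $\mu$ on $\mathcal X$, let $\psi(\cdot|\mu)$ be the law of $\operatorname{sgn}h$, where

$$h=\sum_{z\in\mathcal X}\sqrt{\mu(z)}\,g_z\,z\in\mathbb R^L \tag{1}$$

and the $g_z$ are independent standard Gaussians. For $x\in\mathcal X^N$, let $\mu_i$ be the empirical law of $(x_j)_{j\in\partial i}$. The rows of $J$ are independent, so

$$\mathbb EZ_L=\sum_x w(x),\qquad w(x)=\prod_i\psi(x_i^+|\mu_i). \tag{2}$$

We often use that the signs of two centered Gaussians with correlation $r$ have correlation $f(r)=\frac2\pi\arcsin r$. In particular, changing a fraction $\varepsilon$ of the inputs of a neuron changes its output with probability $\frac2\pi\arcsin\sqrt\varepsilon\le\sqrt\varepsilon$.

The letters $a$ and $C$ denote positive constants that depend at most on $L$ and may change from line to line.

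## III. Results

We constrain the minimum degree because the mean degree imposes no restriction. Isolated pairs, together with one clique of about $\sqrt{cN}$ neurons, have mean degree at least $c$ and satisfy $\mathbb EZ_4\ge2^{N-o(N)}$.

### A. A bound for all graphs

**Theorem 1.** *For every graph without isolated neurons and every $L$,*

$$\ln\mathbb EZ_L\le 6L\,2^{3L/2}\sum_i d_i^{-1/2}.$$

On the complete graph this gives $\ln\mathbb EZ_L=O(\sqrt N)$. For Gaussian couplings, it proves the absence of exponential growth conjectured in Sec. 3.4 of [3]. The proof is in Appendix A.

### B. Graphs without large hubs

**Theorem 2.** *For every $L$ there are $a,C>0$ such that, if $c\ge2$ and all degrees lie between $c$ and $a\,c^{5/4}/\sqrt{\ln c}$, then*

$$\ln\mathbb EZ_L\le CN\frac{\ln c}{c}.$$

The graph need not be random or locally tree-like. For even $L$ the bound is sharp up to the logarithm. Indeed, a clique has on average one fixed point and one configuration mapped to its opposite, so disjoint $(c+1)$-cliques give $\mathbb EZ_L\ge2^{N/(c+1)}$. The proof is in Appendix B.

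By Markov's inequality, $\ln Z_L$ exceeds the bound of either theorem by $t$ with probability at most $e^{-t}$.

### C. Hub networks

The *hub network* $\mathcal H(c,k,M)$ consists of $c$ hubs and $M$ disjoint cliques of size $k$, called *modules*. Every hub is joined to each of the $n=kM$ module neurons. Module neurons have degree $c+k-1$, and hubs have degree $n$.

**Theorem 3.** *There are absolute constants $a,C>0$ such that, for all large $c$, each of the following holds on connected graphs of minimum degree at least $c$ and mean degree at most $3c$.*

*(a) There are arbitrarily large graphs of maximum degree at most $Cc^{5/4}$ with $\ln\mathbb En_4\ge aN/\sqrt c$.*

*(b) There is a graph with $N\sim c^{5/4}\ln^{12}c$ on which, with probability tending to one as $c\to\infty$,*

$$\ln n_4\ge \frac{aN}{\sqrt c\,\ln^{10}c}.$$

*(c) There are graphs with $N\to\infty$ at fixed $c$ that have, with probability tending to one, at least $e^{aN/\sqrt c}$ limit cycles whose lengths are bounded in terms of $c$.*

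Part (a) shows that Theorem 1 is sharp at $L=4$, and that the degree condition of Theorem 2 is sharp up to $\sqrt{\ln c}$. Part (b) shows that neither the exponent $1/2$ nor the exponent $5/4$ can be improved by passing to typical samples. The proofs are in Appendices C and D.

The mechanism can be described informally. Constant hubs give each module neuron a static field of order $\sqrt c$, which freezes almost all of them. A given pair is left free to copy each other with probability of order $1/c$. A module of size $k\approx\sqrt c$ therefore holds a free pair with constant probability, and the modules supply an entropy of order $M$. In the two-neuron motif of [5], a coupling has to dominate the sum of the absolute values of the others. Here it only has to dominate their frozen, signed sum.

The hubs, however, must remain constant. Oscillating pairs make up a fraction $c^{-1/2}$ of the inputs of a hub, and disturb it with probability of order $c^{-1/4}$. Keeping all $c$ hubs constant costs an entropy of order $c^{3/4}$. The balance is positive when $M\gtrsim c^{3/4}$, that is, when the hub degree $kM$ exceeds a multiple of $c^{5/4}$.

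## IV. Conclusion

For independent Gaussian couplings and large minimum degree $c$, the largest value of $N^{-1}\ln\mathbb En_4$ is of order $c^{-1/2}$. As the maximum degree crosses $c^{5/4}$, the optimum jumps from at most $O(\ln c/c)$ to this value. A network that maximizes the count proposed in [5] must therefore be strongly heterogeneous.

The results concern numbers of cycles and say nothing about their basins. The upper bounds treat fixed lengths, and we have not considered $\epsilon\ne1$. In the limit $N\to\infty$ at fixed $c$, we attain the optimum with cycles of length exactly four only in the mean. Whether typical samples can do so in that limit remains open.

## Appendix A: Sequential prediction

We reveal the neurons in random order, as in Radhakrishnan's proof of Brégman's theorem [10], and predict each trajectory from the neighbors already seen.

A *kernel* $\varphi$ assigns to each probability $\mu$ on $\mathcal X$ a probability $\varphi(\cdot|\mu)$ on $\mathcal X$. Given $x$ and $i$, let $\hat\mu$ be the empirical law of $k$ neighbors of $i$ sampled without replacement, or the uniform law if $k=0$. Write $\langle\cdot\rangle$ for the average over the sample, and put $\xi=\varphi(y|\mu_i)-\varphi(y|\hat\mu)$. We say that $\varphi$ has *accuracy* $(\beta_k)$ at $i$ if, for all $y$ and $0\le k\le d_i$,

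$$|\langle\xi\rangle|\le\frac{\beta_k}2,\qquad\Big\langle\frac{\xi^2}{\varphi(y|\hat\mu)+\beta_k}\Big\rangle\le\frac{\beta_k}2. \tag{A1}$$

For $k=0$ this is automatic if $\beta_0\ge2$.

**Lemma 1.** *Fix kernels $\varphi_i$, functions $V_i\ge0$ on $\mathcal X$, and positive sequences $(\beta_{i,k})_{0\le k\le d_i}$ with averages $\bar\beta_i$. Let $\Omega$ be a set of $x$ for which every $\varphi_i$ has accuracy $(\beta_{i,k})$ at $i$. Then*

$$\sum_{x\in\Omega}\prod_i\varphi_i(x_i^+|\mu_i)\exp\Big(-V_i(x_i^+)+\sum_y\varphi_i(y|\mu_i)(1-e^{-V_i(y)})\Big)\le\exp\Big(2^{L+1}\sum_i\bar\beta_i\Big).$$

*Proof.* Given an order of the neurons, let $\hat\mu_i$ be the empirical law of the $k$ neighbors preceding $i$. Define a probability on $\mathcal X$ by

$$Q_i(y)=D_i^{-1}\big(\varphi_i(y|\hat\mu_i)+\beta_{i,k}\big)e^{-V_i(y)}.$$

Then $Q(x)=\prod_iQ_i(x_i^+)$ sums to one. Averaging over a uniform order, Jensen's inequality gives $\sum_xe^{\langle\ln Q(x)\rangle}\le1$. In a uniform order, $k$ is uniform on $\{0,\dots,d_i\}$, and given $k$ the preceding neighbors are a uniform sample.

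Fix $x\in\Omega$, $i$ and $k$. Write $\beta=\beta_{i,k}$, $p=\varphi_i(x_i^+|\mu_i)$ and $\hat p=\varphi_i(x_i^+|\hat\mu_i)=p-\xi$. We may assume $p>0$. Then

$$\ln\frac p{\hat p+\beta}\le-\frac\beta{p+\beta}+\frac\xi{\hat p+\beta}=\frac1{p+\beta}\Big(-\beta+\xi+\frac{\xi^2}{\hat p+\beta}\Big),$$

which has nonpositive average by (A1). Also,

$$\langle\ln D_i\rangle\le\langle D_i\rangle-1\le-\sum_y\varphi_i(y|\mu_i)(1-e^{-V_i(y)})+2^{L+1}\beta.$$

These two estimates bound $\langle\ln Q_i(x_i^+)\rangle$ from below. Average over $k$ and sum over $i$. ∎

*Proof of Theorem 1.* Use the same Gaussians in (1) for $\mu$ and $\hat\mu$. At each time, the two signs differ with probability equal to the angle between $\sqrt\mu$ and $\sqrt{\hat\mu}$ divided by $\pi$. Hence

$$\|\psi(\cdot|\mu)-\psi(\cdot|\hat\mu)\|_{\rm TV}\le\tfrac L2\|\sqrt\mu-\sqrt{\hat\mu}\|_2. \tag{A2}$$

For $k\ge1$,

$$\big\langle\|\sqrt\mu-\sqrt{\hat\mu}\|_2^2\big\rangle\le\sum_{z:\mu(z)>0}\frac{\operatorname{Var}\hat\mu(z)}{\mu(z)}\le\frac{2^L}k.$$

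With $\beta_k=L\sqrt{2^{L+1}/(k+1)}$ we obtain $\langle\xi^2\rangle\le\beta_k^2/4$, so $\psi$ always has accuracy $(\beta_k)$. Moreover $\bar\beta_i\le2L\sqrt{2^{L+1}/d_i}$. Apply Lemma 1 to (2), with $\varphi_i=\psi$ and $V_i=0$. ∎

## Appendix B: Proof of Theorem 2

The kernel $\psi$ has square-root singularities, and these cause the rate $d^{-1/2}$. We show that configurations which exploit them have small weight. Since $Z_L\le2^N$, we may assume that $c$ is large. Let $\Delta$ be the maximum degree.

### 1. Two properties of the kernel

A *test* is a set $T_v=\{z\in\mathcal X:v\cdot z\ne0\}$ with $v\in\mathbb R^L\setminus\{0\}$. The tests form a finite family $\mathcal T$, invariant under time shifts.

**Lemma 2.** *There is $a_0\in(0,1]$ such that $\psi(T|\mu)\ge a_0\sqrt{\mu(T)}$ for every test $T$ and every $\mu$.*

*Proof.* Fix one vector $v$ for each test. We have $f(r)=\sum_{j\text{ odd}}f_jr^j$ with $f_j\ge aj^{-3/2}$. Let $\Pi_j$ be the coordinatewise product of $j$ independent samples from $\mu$. Expanding the square,

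$$\|v\|_1^2\,\psi(T|\mu)\ge\mathbb E(v\cdot\operatorname{sgn}h)^2=\sum_{j\text{ odd}}f_j\,\mathbb E(v\cdot\Pi_j)^2.$$

Put $\varepsilon=2^{-L}\mu(T)$, which we may assume positive. For some $z\in T$ and some probability $\mu'$ we have $\mu=\varepsilon\delta_z+(1-\varepsilon)\mu'$. An even number of samples from $\mu'$ multiply to $(1,\dots,1)$ with probability at least $2^{-L}$, since this is the probability that the products of the two halves agree. For odd $j\le1/\varepsilon$, therefore,

$$\mathbb P(\Pi_j=z)\ge2^{-L}j\varepsilon(1-\varepsilon)^{j-1}\ge aj\varepsilon.$$

Summing over these $j$ gives $a\sqrt\varepsilon$. ∎

Set $\theta=(a_0/8)^2$, and write $\bar B$ for $\mathcal X\setminus B$.

**Lemma 3.** *There are $\theta',a_1>0$ with the following property. Let $\bar B$ be the union of a family of tests that includes every $T$ with $\mu_i(T)\le\theta$. Suppose that $\zeta=\psi(\bar B|\mu_i)\le\theta'$. Then there is a kernel $\varphi_B$, depending only on $B$, that has accuracy $C/(k+1)$ at $i$ and satisfies*

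$$\|\varphi_B(\cdot|\mu_i)-\psi(\cdot|\mu_i)\|_{\rm TV}\le\zeta,\qquad\psi(y|\mu_i)\le e^{-a_1\zeta}\varphi_B(y|\mu_i)\quad(y\in B).$$

*Proof.* Call $z$ *frequent* if $\mu_i(z)\ge2^{-L}\theta$, and let $W$ be the span of the frequent trajectories. For small $\theta'$, Lemma 2 shows that they all lie in $B$. If $v\perp W$, then $\mu_i(T_v)\le\theta$, so $B\subset W$. As $B$ is the intersection of $\mathcal X$ with a subspace, $B=W\cap\mathcal X$.

Split (1) as $h=h'+h''$, where $h'$ contains the frequent terms. The covariance of $h'$ on $W$ is bounded above and below by positive constants, and $h''$ is independent of $h'$ with bounded variance. There are finitely many possible $W$, so every open orthant meeting $W$ contains $h$ with probability at least $a$. Taking $\theta'<a$, the sign vectors of all these orthants lie in $B$.

Call two times equivalent if the corresponding coordinates agree on $W$ up to a fixed sign. Since $W$ contains a sign vector, inequivalent coordinates vanish on distinct hyperplanes of $W$. Crossing one of them at a generic point flips exactly one class. The difference of the two sign vectors is then a nonzero element of $W$ supported on that class. Choose the first time in each class as its representative. It follows that the representatives are free coordinates on $W$, and that every choice of their signs extends to exactly one element of $B$.

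Let $\varphi_B(\cdot|\mu)$ be the law of the element of $B$ that agrees with $\operatorname{sgn}h$ at the representatives. The total variation bound is immediate.

At $\mu_i$ the covariance of the representatives is uniformly positive definite. So, for $y\in B$, the function $\varphi_B(y|\cdot)$ is bounded below and has bounded first and second derivatives on a ball of fixed radius around $\mu_i$. For $k\ge1$, the sample $\hat\mu$ is unbiased, has mean squared error at most $1/k$, and leaves this ball with probability at most $Ce^{-ak}$. Taylor's formula gives (A1) with $\beta_k=C/(k+1)$. For $y\notin B$ we have $\xi=0$.

It remains to prove the last inequality. Each time $t$, with representative $s$, satisfies $z^t=\omega z^s$ on $B$ for some sign $\omega$. Choose $t$ to maximize $\varepsilon=\mu_i(z^t\ne\omega z^s)$. Then $\zeta\le L\sqrt\varepsilon$. We can write $\omega h^t=h^s-2b$, where $b\sim\mathcal N(0,\varepsilon)$ involves only nonfrequent terms.

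Fix $y\in B$. With probability at least $a$, we have $y^sb\ge\sqrt\varepsilon$ and $\|h''\|\le C$. Given such values, the representatives of $h$ have density at least $a$ on the cube of side two centered at the origin. So with conditional probability at least $a\sqrt\varepsilon$ they have the signs of $y$ and $|h^s|<\sqrt\varepsilon$. In that case $y^th^t<0$. Hence $\psi(y|\mu_i)\le\varphi_B(y|\mu_i)-a\sqrt\varepsilon$, which suffices. ∎

### 2. A coarse description

Fix a small constant $\eta$, and put each neuron in a set $R$ independently with probability $p=C\ln c/c$. For fixed $x$ and $i$, the empirical law on $R\cap\partial i$ is within $\eta$ of $\mu_i$ in $\ell_1$, except with probability at most $1/c$. With probability at least $1/2$, we therefore have $|R|\le4pN$ and at most $4N/c$ exceptional neurons. Some fixed $R$ thus works for a set of $x$ carrying half of the sum (2).

For these $x$, record $x|_R$, the exceptional neurons, and a point of a finite $\eta$-net for each of them. The record determines an array $(\tilde\mu_i)$ with $\|\tilde\mu_i-\mu_i\|_1\le\eta$ for all $i$. There are at most $e^{CN\ln c/c}$ records. It suffices to bound the total weight of the $x$ compatible with one array, which we now fix.

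Call a pair $(i,T)$ *low* if $\tilde\mu_i(T)\le3\theta/2$. Let $\bar B_i$ be the union of the low tests at $i$, and call $i$ *irregular* if $\psi(\bar B_i|\tilde\mu_i)>2\theta'/3$. For small $\eta$, using (A2):

- low pairs have $\mu_i(T)\le2\theta$, and all other pairs have $\mu_i(T)>\theta$;
- irregular neurons have $\psi(\bar B_i|\mu_i)\ge\theta'/3$, and Lemma 3 applies to all other neurons.

### 3. A penalty

Form a directed graph on the pairs $u=(i,T)$, with an arc $(j,T^+)\to(i,T)$ for each $j\in\partial i$. The in-degree and out-degree of $u$ both equal $d_u=d_i$. Call $u$ *active* if $x_i^+\in T$. Then $\mu_u=\mu_i(T)$ is the fraction of in-neighbors of $u$ that are active. Put $\psi_u=\psi(T|\mu_i)$.

Let $e_u$ count the arcs from $u$ to low vertices. Let $b$ count the arcs leaving the low set, which is also the number entering it. By Lemma 2,

$$A(x):=\sum_ue_u\psi_u\ge\sum_{u\text{ low}}e_u\psi_u+8\theta b,$$

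and $\psi_u\ge4\mu_u$ for low $u$. Since $\sum_{u\text{ low}}(d_u-e_u)=b$, we obtain

$$\sum_{u\text{ active}}e_u=\sum_{u\text{ low}}d_u\mu_u\le\sum_{u\text{ low}}e_u\mu_u+2\theta b\le\frac A4$$

and

$$b+\sum_{u\text{ low}}d_u\psi_u\le CA. \tag{B1}$$

Define $V_i(y)=\frac\lambda\Delta\sum_{T\ni y}e_{(i,T)}$, with the constant $\lambda>0$ so small that $V_i\le\min(1,a_1)$. These functions depend only on the array. As $1-e^{-V_i}\ge V_i/2$,

$$\sum_i\Big(-V_i(x_i^+)+\sum_y\psi(y|\mu_i)(1-e^{-V_i(y)})\Big)\ge\frac{\lambda A}{4\Delta}. \tag{B2}$$

### 4. A container for the singular neurons

We use a greedy procedure of the Kleitman–Winston type [11]. Put $\tau=1/(\sqrt c\ln c)$. Given a set $S$ of vertices, call a low vertex $u$ *saturated* if it receives at least $\tau d_u$ arcs from $S$. Let $K(S)$ consist of the low vertices that send at least half of their arcs to vertices that are saturated or not low.

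Start from $S=\emptyset$. While there is an active low vertex outside $S\cup K(S)$, add the first such vertex to $S$.

Each addition sends at least $c/2$ arcs to unsaturated low vertices. While unsaturated, a low vertex $u$ receives at most $d_u\min(\mu_u,2\tau)\le d_u\sqrt{2\tau\mu_u}$ such arcs. If it becomes saturated, then $\mu_u\ge\tau$, so $d_u\le d_u\sqrt{\mu_u/\tau}$. By Lemma 2 and (B1), the final sets satisfy

$$|S|\le\frac{C\sqrt\tau A}c,\qquad|K(S)|\le\frac{CA}{c\sqrt\tau}.$$

By (B1) there are also at most $CA/c$ irregular neurons. Let $I$ consist of these and of the neurons appearing in $S\cup K(S)$. Then $I$ is determined by the array and $S$, every $i\notin I$ has $x_i^+\in B_i$, and

$$|S|\ln c+\frac{|I|}{\sqrt c}\le CA\,c^{-5/4}\sqrt{\ln c}. \tag{B3}$$

Let $\Omega_S$ be the set of $x$ that produce $S$. Apply Lemma 1 to it, with $\varphi_i=\psi$ on $I$ and $\varphi_i=\varphi_{B_i}$ elsewhere. Replacing $\varphi_{B_i}$ by $\psi$ can only decrease the left side. Indeed, by Lemma 3 the kernel factor is multiplied by at most $e^{-a_1\zeta}$, while the exponent grows by at most $a_1\zeta$. With (B2), this gives

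$$\sum_{x\in\Omega_S}w(x)\,e^{\lambda A(x)/(4\Delta)}\le\exp\Big(C_1\frac{|I|}{\sqrt c}+CN\frac{\ln c}c\Big)$$

for a constant $C_1$. If $\Delta\le ac^{5/4}/\sqrt{\ln c}$ with $a$ small, (B3) implies $\lambda A/(4\Delta)\ge C_1|I|/\sqrt c+|S|\ln c$. So $\Omega_S$ has weight at most $c^{-|S|}e^{CN\ln c/c}$. Finally, $\sum_Sc^{-|S|}\le e^{N|\mathcal T|/c}$. ∎

## Appendix C: Modules with clamped hubs

Clamp the hubs at $s\in\{\pm1\}^c$ and put $\delta=k/\sqrt c$. The neurons of a module receive independent biases $b_i\sim\mathcal N(0,c)$. We compute the stable core [7, 8] of the module.

For a pattern $\chi\in\{0,\pm1\}^k$, in which $0$ means undetermined, set

$$H_i=b_i+\sum_jJ_{ij}\chi_j,\qquad r_i=\sum_{j:\chi_j=0}|J_{ij}|,$$

with $J_{ii}=0$. Let $\Gamma(\chi)_i=\operatorname{sgn}H_i$ if $|H_i|>r_i$, and $\Gamma(\chi)_i=0$ otherwise. Filling in zeros of $\chi$ shrinks each interval $[H_i-r_i,H_i+r_i]$. So the iterates of $\Gamma$ from the zero pattern converge to a fixed point $\chi^*$, and every fixed point extends $\chi^*$. The pattern $\chi^*$ is odd in the biases. Let $\nu$ be its number of zeros.

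**Lemma 4.** *If $k\ge2$ and $\delta$ is below a small absolute constant, then*

$$\mathbb P(\nu=1)=0,\qquad a\delta^2\le\mathbb P(\nu=2)\le C\delta^2,\qquad\mathbb P(\nu\ge3)\le C\delta^3.$$

*Proof.* Let $N_j$ count the fixed points of $\Gamma$ with $j$ zeros. For a given such pattern, the coordinates of its image are independent. Each $H_i$ is a centered Gaussian with variance in $[c,c+k]$, independent of $r_i$. So $\Gamma(\chi)_i=0$ with probability at most $j/\sqrt c$, and the two signs are equally likely. Summing over patterns,

$$\mathbb EN_j\le\binom kj\Big(\frac j{\sqrt c}\Big)^j\le(e\delta)^j,\qquad\mathbb EN_2\ge\binom k2\frac ac\Big(1-\frac2{\sqrt c}\Big)^k\ge a\delta^2.$$

A single zero has $r_i=0$, so $N_1=0$ almost surely. The upper bounds follow from $\mathbb P(\nu=j)\le\mathbb EN_j$. Since every fixed point extends $\chi^*$, we have $\mathbb EN_2\le\mathbb P(\nu=2)+\sum_{j\ge3}(3e\delta)^j$, which gives the lower bound. ∎

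Once set to $\chi^*$, the determined neurons never change. If $\nu=2$, the two others form a *free pair* $\{i,j\}$, with $\sigma_i^{t+1}=\operatorname{sgn}(J_{ij})\sigma_j^t$ and conversely. All four states of the pair have period dividing four. There are two cases:

- If $J_{ij}J_{ji}>0$, the pair is *bistable*: it has two opposite fixed states.
- If $J_{ij}J_{ji}<0$, it is a *rotor*: its states form one 4-cycle.

The cases are equally likely, because changing the sign of $J_{ij}$ affects none of the iterates of $\Gamma$.

*Proof of Theorem 3(a).* Take $k=\lfloor\delta_0\sqrt c\rfloor$, with $\delta_0$ so small that $\mathbb P(\nu=0)+4\mathbb P(\nu=2)\ge1+a$. Require the first module to contain a rotor and all others to have $\nu\le2$. For each $s$, this gives on average at least $ae^{aM}$ module trajectories of period exactly four.

Along each of them, at most a fraction $2/k$ of the inputs of a hub vary. The couplings into the hubs are independent of all of the above. So the hubs keep their states independently, each with probability at least $\frac12(1-3\sqrt{2/k})$. Summing over the $2^c$ values of $s$,

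$$\ln\mathbb En_4\ge aM-Cc/\sqrt k.$$

Take $M=\lceil C'c^{3/4}\rceil$ with $C'$ large. The right side is then at least $aN/\sqrt c$, and the hubs have degree $O(c^{5/4})$.

To increase $N$, join copies of this graph in a path by single edges between hubs. The additional inputs are constant, so the same estimates multiply over the copies. ∎

*Proof of Theorem 3(c).* Keep the same $k$, let $M\to\infty$, and take $s=(1,\dots,1)$. In each module without a bistable pair, choose a periodic orbit by a fixed rule using only the couplings into that module. All periods divide $(2^k)!$.

In each remaining module, set the determined neurons to $\chi^*$ and let $\pm v$ be the fixed states of the pair. Let $J_h\in\mathbb R^n$ be the row of couplings into hub $h$. Choose the state $\operatorname{sgn}(\sum_hJ_h\cdot v)\,v$ with probability $3/4$, and its opposite otherwise.

At a given time, the contributions of the modules to the field of a given hub are i.i.d. and have positive mean. By the law of large numbers, all $c\,(2^k)!$ fields are positive with probability tending to one. For all but a vanishing fraction of networks, the random choice therefore gives a limit cycle with probability at least $1/2$, and there are $m'\ge aM$ bistable pairs. Each choice has probability at most $(3/4)^{m'}$, so there are at least $\frac12(4/3)^{m'}$ cycles. ∎

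## Appendix D: Typical number of 4-cycles

We prove Theorem 3(b). Put $\ell=\ln c$ and

$$k=\lfloor c^{1/2}\ell^{-10}\rfloor,\qquad M=\lfloor c^{3/4}\ell^{22}\rfloor,\qquad\gamma=c^{-1/4}\ell^{-3},\qquad m=\delta^2M.$$

Then

$$N\sim n\sim c^{5/4}\ell^{12},\qquad m\sim c^{3/4}\ell^2,\qquad\gamma c\sim m\ell^{-5},\qquad\gamma\sqrt n\sim\ell^2\sqrt m.$$

We must show that $\ln n_4\ge am$ with high probability (w.h.p.). We first find hub states that are almost consistent, and then correct the errors with the bistable pairs. As in Frieze's argument [12], a weak second-moment bound is strengthened by concentration.

Expose the couplings in three stages: inside modules, from hubs to modules, and into hubs. Write $\mathbb E_1$ and $\mathbb E_2$ for expectation conditional on the first stage and on the first two stages.

### 1. Good hub states

W.h.p. the internal matrix $J$ of every module has entries at most $\ell$ in absolute value and operator norm at most $3\sqrt k$. Assume this.

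Call a module *good for $s$* if $\nu\le2$ and at most $c^{1/3}$ of its biases satisfy $|b_i|\le c^{1/3}$. Since $\|J\chi^*\|_2^2\le9k^2\le c$, the pattern $\chi^*$ of a good module differs from $\operatorname{sgn}b$ in at most $3c^{1/3}$ places.

Let $p_\alpha$ be the conditional probability that module $\alpha$ is good. We claim that

$$p_\alpha\ge1-C(\delta\ell)^3. \tag{D1}$$

Repeat the count of Lemma 4 with $J$ fixed. A zero is reproduced with probability at most $j\ell/\sqrt c$. Let $\Phi$ be the normal distribution function. By its log-concavity, a nonzero coordinate is reproduced with probability at most

$$\Phi\big(\chi_i(J\chi)_i/\sqrt c\big)\le\tfrac12\exp\big(\sqrt{2/\pi}\,\chi_i(J\chi)_i/\sqrt c\big).$$

The sum over signs of the product of these bounds is the mean of $e^Q$, where $Q$ is a centered quadratic form in independent signs with $\|Q\|_2=O(\delta\ell)$. By hypercontractivity this mean is at most $2$. Thus $\mathbb E_1N_j\le2(e\delta\ell)^j$. The condition on the biases fails with probability at most $(e\delta)^{c^{1/3}}$. This proves (D1).

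Let $\mathcal S$ be the set of $s$ for which all modules are good. Then

$$\mathbb E_1|\mathcal S|=2^c\prod_\alpha p_\alpha\ge2^ce^{-Cm\ell^{-7}}. \tag{D2}$$

If $s,s'$ have overlap $q=s\cdot s'/c$, their bias vectors have correlation $q$. Let $I_\alpha,I'_\alpha$ indicate that module $\alpha$ is good for $s,s'$. Goodness is even in the biases, so the Hermite expansion gives

$$p_\alpha^2\le\mathbb E_1I_\alpha I_\alpha'\le p_\alpha^2+q^2p_\alpha(1-p_\alpha)\le p_\alpha^2e^{q^2}. \tag{D3}$$

The average of $e^{Mq^2}$ over all pairs is at most $(1-2M/c)^{-1/2}\to1$. By Chebyshev's inequality, $|\mathcal S|\sim\mathbb E_1|\mathcal S|$ w.h.p.

### 2. Almost consistent hub states

Let $\chi(s)\in\{0,\pm1\}^n$ concatenate the patterns $\chi^*$. For $s\in\mathcal S$ put $g_h(s)=s_hJ_h\cdot\chi(s)/\|\chi(s)\|_2$, and define

$$X=\#\{s\in\mathcal S:\ g_h(s)\ge-\gamma\text{ for all }h\}.$$

By (D2), $\mathbb E_1X=\Phi(\gamma)^c\,\mathbb E_1|\mathcal S|\ge e^{a\gamma c}$.

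**Lemma 5.** $\mathbb E_1X^2\le Cc\,(\mathbb E_1X)^2$.

*Proof.* For each $s$, at most $2(c+1)^{c^{0.72}}\le\mathbb E_1X$ states $s'$ have $1-|q|<c^{-0.28}$. These pairs contribute at most $(\mathbb E_1X)^2$. We show that each remaining value of $q$ contributes at most $C(\mathbb E_1X)^2$.

Let $\Phi(\gamma)^2R(\rho)$ be the probability that two standard Gaussians with correlation $\rho$ both exceed $-\gamma$. Then $R(0)=1$ and

$$0\le R'(\rho)=\frac{e^{-\gamma^2/(1+\rho)}}{2\pi\Phi(\gamma)^2\sqrt{1-\rho^2}}\le f'(\rho).$$

For $t\ge0$, the numerator at $t$ exceeds the numerator at $-t$ by at most $\min(1,2\gamma^2t/(1-t^2))$. Integrating, we can write

$$R(\pm\rho)=(1+U)(1\pm F),\qquad0\le U\le C\gamma\rho^2,\qquad|F|\le f(|\rho|).$$

Let $\rho$ now be the cosine of the angle between $\chi(s)$ and $\chi(s')$. With $j=c(1+q)/2$, Hoeffding's bound for the binomial law gives

$$2^{-c}\binom cjR(\rho)^jR(-\rho)^{c-j}\le e^{cU-c(q-F)^2/2}.$$

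Let $\mathbb E^*$ be $\mathbb E_1$ conditioned on $s,s'\in\mathcal S$. By (D3), the overlap $q$ contributes to $\mathbb E_1X^2/(\mathbb E_1X)^2$ at most

$$e^{Mq^2}\,\mathbb E^*\exp\Big(C\gamma c\rho^2-\frac c2\big(|q|-f(|\rho|)\big)_+^2\Big). \tag{D4}$$

Write $\rho_0=\chi(s)\cdot\chi(s')/n=n^{-1}\sum_\alpha Y_\alpha$, so that $\rho=(1+O(1/k))\rho_0$. Under $\mathbb E^*$ the module contributions $Y_\alpha$ are independent. Each is within $6c^{1/3}$ of a sum of $k$ independent signs of mean $f(q)$, conditioned on an event of probability at least $1/2$. Thus $Y_\alpha-kf(q)$ is subgaussian at scale $Cc^{1/3}$. With $\bar\rho=\mathbb E^*\rho_0$, and since $n^2/(Mc^{2/3})\ge c^{13/12}$,

$$|\bar\rho-f(q)|\le c^{-0.16},\qquad\mathbb P^*(|\rho_0-\bar\rho|>t)\le2e^{-c^{1.08}t^2}.$$

Moreover, $I_\alpha\chi^*$ is odd in the biases. Its Hermite expansion gives $|\mathbb E_1I_\alpha I'_\alpha Y_\alpha|\le|q|kp_\alpha$, and hence $|\bar\rho|\le1.1|q|$ by (D1) and (D3). It follows that $\mathbb E^*e^{2C\gamma c\rho^2}\le C'e^{C'\gamma cq^2}$.

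Outside an event of probability at most $2e^{-c^{0.78}q^2}$, we have $|\rho_0-\bar\rho|\le|q|c^{-0.15}$. In that case:

- If $|q|\le1/2$, then $f(|\rho|)\le f(1.2|q|)\le0.9|q|$.
- If $1/2<|q|\le1-c^{-0.28}$, use $1-f(r)\ge0.9\sqrt{1-r}$ twice. This gives $1-|\rho|\ge0.8\sqrt{1-|q|}$, and then $1-f(|\rho|)\ge0.8(1-|q|)^{1/4}$.

Either way, $|q|-f(|\rho|)\ge0.1|q|c^{-0.07}$. By Cauchy–Schwarz, (D4) is at most

$$C\exp\big((M+C\gamma c-c^{0.78}/2)\,q^2\big)\le C.\qquad∎$$

### 3. Correcting the hubs

Let $\mathcal S'\subset\mathcal S$ consist of the states with at least $am$ bistable pairs, at least one rotor, and at most $Cm$ free pairs. By Lemma 4 and Chernoff's bound, a given $s$ violates these conditions with unconditional probability at most $e^{-a'm}$, for some constant $a'>0$. Compare this with (D2) and apply Markov's inequality. Together with Lemma 5, this shows that w.h.p.

$$|\mathcal S'|\ge\tfrac12\mathbb E_1|\mathcal S|,\qquad\mathbb E_2X^2\le c^2(\mathbb E_1X)^2. \tag{D5}$$

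Fix the first two stages so that (D5) holds.

For $s\in\mathcal S'$, let $\pm v_1,\dots,\pm v_{m'}\in\{0,\pm1\}^n$ be the fixed states of the bistable pairs. Define

$$\Psi_s=\min_{\substack{w\ge0\\\|w\|_2=1}}\ \max_{y\in[-\frac12,\frac12]^{m'}}\sum_hw_h\Big(s_hJ_h\cdot\big(\chi(s)+\textstyle\sum_jy_jv_j\big)-\gamma\sqrt n\Big).$$

The maximum over $y$ equals

$$\sum_hw_h\big(\|\chi(s)\|_2\,g_h(s)-\gamma\sqrt n\big)+\frac1{\sqrt2}\sum_j|\xi_j\cdot w|,$$

where $\xi_j=(s_hJ_h\cdot v_j/\sqrt2)_h$. The vectors $\chi(s),v_1,\dots,v_{m'}$ have disjoint supports. So the $\xi_j$ are independent standard Gaussian vectors, independent of the $g_h(s)$.

Plan and Vershynin [13, Lemma 2.1(a)] proved that, for such vectors and any bounded set $K$,

$$\mathbb E\sup_{w\in K}\Big|\sum_{j\le m'}|\xi_j\cdot w|-m'\sqrt{2/\pi}\,\|w\|_2\Big|\le4\sqrt{m'}\;\mathbb E\sup_{w\in K}|\xi_1\cdot w|.$$

For the unit $\ell_1$ ball, the right side is $O(\sqrt{m\ell})=o(\gamma\sqrt n)$. So w.h.p. $\sum_j|\xi_j\cdot w|\ge am\|w\|_2-\gamma\sqrt n\|w\|_1$ for all $w$.

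Now condition on $g_h(s)\ge-\gamma$ for all $h$. W.h.p. at most $C\gamma c$ hubs have $g_h(s)\le3\gamma$. The quantity $\|\chi(s)\|_2\,g_h(s)-2\gamma\sqrt n$ is at least $-3\gamma\sqrt n$ for these hubs and positive for all others. With conditional probability $1-o(1)$, therefore,

$$\Psi_s\ge am-3\gamma\sqrt n\sqrt{C\gamma c}=am-O(m\ell^{-1/2})\ge a_2m$$

for a constant $a_2>0$.

Let $X'\le X$ count the $s\in\mathcal S'$ that are counted by $X$ and satisfy $\Psi_s\ge a_2m$. Then $\mathbb E_2X'\ge\frac14\mathbb E_1X$. By (D5) and Cauchy–Schwarz, $\Psi=\max_{s\in\mathcal S'}\Psi_s$ is at least $a_2m$ with probability at least $1/(16c^2)$.

As a function of the couplings into the hubs, $\Psi$ is $\sqrt n$-Lipschitz. Gaussian concentration gives $\mathbb P_2(|\Psi-\mathbb E_2\Psi|\ge t)\le2e^{-t^2/(2n)}$. Since $m^2/n\sim c^{1/4}\ell^{-8}$, it follows first that $\mathbb E_2\Psi\ge a_2m/2$, and then that $\Psi\ge0$ w.h.p. By homogeneity in $w$ and the minimax theorem, there are then $s\in\mathcal S'$ and $y\in[-\frac12,\frac12]^{m'}$ with

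$$s_hJ_h\cdot\Big(\chi(s)+\sum_jy_jv_j\Big)\ge\gamma\sqrt n\quad\text{for every hub }h. \tag{D6}$$

### 4. Counting the cycles

W.h.p. all couplings are at most $\ell$ in absolute value. Set the hubs to $s$ and the determined neurons to $\chi(s)$. Independently, put each bistable pair in the state $\pm v_j$ with mean $y_jv_j$, and each rotor in a uniformly random state.

Run the clamped dynamics. At each of the four times, the field of hub $h$ multiplied by $s_h$ has mean at least $\gamma\sqrt n\sim\ell^2\sqrt m$, by (D6). Its fluctuation is a sum of at most $Cm$ independent centered terms bounded by $4\ell$. By Hoeffding's inequality, all $4c$ fields have the required sign with probability at least $1-4ce^{-a\ell^2}\ge1/2$.

Every successful outcome lies on a cycle of the unclamped network, and the rotor makes its length exactly four. Each outcome has probability at most $(3/4)^{m'}$. Hence $4n_4\ge\frac12(4/3)^{m'}$, which gives $\ln n_4\ge am$. ∎
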